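# A Short Convergence Proof for the Least-Square-Based Three-Term Conjugate Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ibrahim, Kumam, Abubakar, Abubakar and Muhammad [Mathematics, 2020, 8, 602] introduced a derivative-free projection method, DF-LSTT, for an equation $F(t)=0$ on a closed convex set. They showed that $\liminf_k\|F(t_k)\|=0$ when $F$ is monotone and Lipschitz continuous and a solution exists. We give a short, self-contained proof of this theorem. It rests on the observation that a long search direction is always followed by a short one. The iterates and directions therefore have a joint cluster point, and one passage to the limit shows that it yields a solution. No estimate of the step-size and no bound on the whole sequence of directions is needed. If $F$ is continuous and monotone on $\mathbb R^n$ and has a zero in the constraint set, the same argument shows that every infinite run converges to such a zero.

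**Keywords:** monotone equations; conjugate gradient method; projection method; global convergence; compressed sensing

**MSC:** 65H10; 65K05; 90C30

## 1. Introduction

In compressed sensing, a sparse signal $x\in\mathbb R^q$ is recovered from noisy data $b\approx Ax$, with $A\in\mathbb R^{m\times q}$, by solving

$$\min_x\ \tau\|x\|_1+\tfrac12\|Ax-b\|^2,\qquad \tau>0. \tag{1}$$

Figueiredo, Nowak and Wright [1] treated (1) as a quadratic program. Xiao, Wang and Hu [2] then wrote its optimality conditions as an equation of the form

$$F(t)=0,\qquad t\in S, \tag{2}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $S\subseteq\mathbb R^n$ is nonempty, closed and convex.

For monotone $F$, a standard tool for (2) is the hyperplane projection technique of Solodov and Svaiter [3], adapted to constraints by Wang, Wang and Xu [4]. Xiao and Zhu [5] combined it with conjugate gradient directions. Ibrahim et al. [7] combined it with the three-term direction of Tang, Li and Cui [6] to obtain the DF-LSTT method. Their main result [7, Theorem 1] is that

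$$\liminf_{k\to\infty}\|F(t_k)\|=0 \tag{3}$$

for monotone, Lipschitz continuous $F$. The existence of a solution is taken for granted there.

General frameworks for such methods have since been given by Gonçalves and Menezes [8] and by Ou and Li [9]. The shortest arguments we know are the compactness proofs of Jin, Wang and Deng [10, Lemma 4.2 and Theorem 4.1] and of Hamiss, Alshahrani and Syed [11, Lemma 9 and Theorem 1]. They concern related methods and avoid Lipschitz continuity, and they are the closest work to ours. Like the proof in [7], they have two stages. First, the trial displacements $\alpha_kd_k$ are shown to tend to zero. Then (3) is assumed to fail, and a contradiction is drawn from the last rejected trial step, using upper and lower bounds on all the directions $d_k$.

In this paper, we prove (3) in one stage. While the residuals are bounded, the DF-LSTT formula cannot produce two long directions in a row. This supplies a cluster point, and the rest of the proof takes place at that point. We assume that $F$ is continuous and monotone and that (2) has a solution, and we obtain convergence of the whole sequence.

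Several ingredients are known. The distance inequality (12) comes from [3,4]. The descent property (10) comes from [6,7] and uses a cancellation found in Zhang, Zhou and Li [12]. The local step bound in Lemma 2 is a classical device for backtracking rules; see Polak [13]. Asking for good directions only along a subsequence is in the spirit of spacer steps [14]. Our contribution is the use of Lemma 1(b) and the resulting shorter arrangement of the proof.

Section 2 recalls how (1) leads to (2). Section 3 states the method and two elementary lemmas. Section 4 proves the theorem, and Section 5 compares the proof with earlier ones. Throughout, $\|\cdot\|$ is the Euclidean norm and $P_S$ is the projection onto $S$. Apart from the Bolzano–Weierstrass theorem, the proof quotes only the standard inequality

$$\|P_S(t)-s\|\le\|t-s\|,\qquad t\in\mathbb R^n,\ s\in S. \tag{4}$$

## 2. Reformulation of the Model

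This section checks that a solution exists in the application considered in [7]. It is not used in the convergence proof.

Following [1,2], let $n=2q$, $S=\mathbb R^n_+$ and $B=[A,\,-A]$, and let $e$ be the vector of ones. Put $H=B^TB$ and $c=\tau e-B^Tb$. Writing $x=v-w$ and $t=(v,w)\in S$ turns (1) into

$$\min_{t\in S}\ \tfrac12t^THt+c^Tt. \tag{5}$$

The optimality conditions of (5) are $t\ge0$, $Ht+c\ge0$ and $t^T(Ht+c)=0$. They are equivalent to (2) with the componentwise minimum

$$F(t)=\min\{t,\,Ht+c\}. \tag{6}$$

The objective of (1) is continuous and coercive, so it has a minimizer. The positive and negative parts of that minimizer solve (5). Hence the mapping (6) always has a zero in $S$.

Monotonicity remains a hypothesis, as in [7, Assumption 1]. For (6), it holds when the spectral norm of $A$ is at most $1$, which can be arranged by rescaling (1). Indeed, in that case $0\preceq H\preceq2I$, so $F(t)=t-\max\{0,(I-H)t-c\}$ is the identity minus a nonexpansive map.

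## 3. Algorithm

We write $F_k=F(t_k)$. The line search constant called $\varsigma$ in [7] is called $\sigma$ here.

---

**Algorithm 1** DF-LSTT [7]

**Input.** A point $t_0\in S$ and constants $Tol\ge0$, $\zeta\in(0,2)$, $\rho\in(0,1)$, $\beta>0$, $\sigma>0$. Set $k=0$.

**Step 1.** If $\|F_k\|\le Tol$, stop.

**Step 2.** If $k=0$, set $d_0=-F_0$. Otherwise put

$$p=d_{k-1},\qquad y=F_k-F_{k-1},\qquad \tilde y=y+\Big(1+\max\Big\{0,-\frac{y^Tp}{\|p\|^2}\Big\}\Big)p,$$

and set

$$d_k=-F_k+\Big(\frac{F_k^Ty}{\tilde y^Tp}-\frac{F_k^Tp}{\|p\|^2}\Big)p-\frac{F_k^Tp}{\tilde y^Tp}\,y. \tag{7}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-F(t_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{8}$$

**Step 4.** Set $u_k=t_k+\alpha_kd_k$ and

$$\delta_k=\frac{F(u_k)^T(t_k-u_k)}{\|F(u_k)\|^2},\qquad t_{k+1}=P_S\big(t_k-\zeta\delta_kF(u_k)\big). \tag{9}$$

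Increase $k$ by one and return to Step 1.

---

**Lemma 1.** *Let $k\ge1$ and $d_{k-1}\ne0$. Then $d_k$ is well defined, and:*

*(a) it satisfies*

$$F_k^Td_k\le-\|F_k\|^2; \tag{10}$$

*(b) if $\|d_{k-1}\|\ge\|F_k-F_{k-1}\|$, then $\|d_k\|\le4\|F_k\|$.*

**Proof.** We have $\tilde y^Tp=\|p\|^2+\max\{0,y^Tp\}\ge\|p\|^2>0$. Regroup (7) as

$$d_k=-F_k-\frac{F_k^Tp}{\|p\|^2}\,p+\frac{(F_k^Ty)\,p-(F_k^Tp)\,y}{\tilde y^Tp}.$$

The last fraction is orthogonal to $F_k$. Thus $F_k^Td_k=-\|F_k\|^2-(F_k^Tp)^2/\|p\|^2$, which gives (a). By the Cauchy–Schwarz inequality, the three terms have norms at most $\|F_k\|$, $\|F_k\|$ and $2\|F_k\|\|y\|/\|p\|$. This gives (b). $\square$

**Lemma 2.** *Let $F$ be continuous and let $F(\bar t)^T\bar d<0$. There is $a>0$ such that, for all $(t,d)$ near $(\bar t,\bar d)$, the line search from $t$ along $d$ ends with a step of at least $a$.*

**Proof.** The function $g(\alpha,t,d)=-F(t+\alpha d)^Td-\sigma\alpha\|d\|^2$ is continuous and $g(0,\bar t,\bar d)>0$. Hence $g(a,\bar t,\bar d)>0$ for some trial value $a=\beta\rho^i$. Then $g(a,t,d)>0$ for all $(t,d)$ near $(\bar t,\bar d)$, so the search stops at $a$ or earlier. $\square$

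**Remark 1.** For continuous $F$, the algorithm is well defined by induction on $k$. Inequality (10) also holds for $k=0$. If Step 1 does not stop, then $F_k^Td_k<0$, so $d_k\neq0$, and the line search ends by Lemma 2. Now (8) gives $F(u_k)\ne0$ and $\delta_k>0$. In particular, the additional stopping test $F(u_k)=0$ in [7] is never met, which is why we have left it out.

## 4. Global Convergence

**Assumption 1.**

A1. The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous.

A2. The mapping $F$ is monotone: $(F(t)-F(s))^T(t-s)\ge0$ for all $t,s\in\mathbb R^n$.

A3. Problem (2) has a solution.

Condition A1 is weaker than the Lipschitz condition of [7]. Condition A3 is not listed in [7], but it is used in the first line of the proof of Lemma 2 there, and it is automatic for (6) by Section 2. It cannot simply be omitted, since (3) fails for a nonzero constant $F$. The following theorem therefore contains [7, Theorem 1].

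**Theorem 1.** *Under Assumption 1, every infinite sequence $\{t_k\}$ generated by Algorithm 1 converges to a solution of (2). In particular, $\|F(t_k)\|\to0$, and (3) holds.*

**Proof.** Let $t_*$ be any solution and put $h_k=\delta_k\|F(u_k)\|$. Monotonicity gives $F(u_k)^T(u_k-t_*)\ge0$. Together with (8) and (9), this yields

$$\sigma\alpha_k^2\|d_k\|^2\ \le\ F(u_k)^T(t_k-u_k)\ =\ h_k\|F(u_k)\|\ \le\ F(u_k)^T(t_k-t_*). \tag{11}$$

By (4) and the last inequality in (11),

$$\begin{aligned}\|t_{k+1}-t_*\|^2&\le\|t_k-t_*\|^2-2\zeta\delta_kF(u_k)^T(t_k-t_*)+\zeta^2h_k^2\\&\le\|t_k-t_*\|^2-\zeta(2-\zeta)h_k^2.\end{aligned} \tag{12}$$

So $\|t_k-t_*\|$ is nonincreasing, hence convergent, and $h_k\to0$.

As $\{t_k\}$ is bounded and $F$ is continuous, $\|F_k\|\le M$ for some $M$ and all $k$. By Lemma 1(b), for every $k\ge1$,

$$\|d_{k-1}\|<2M\qquad\text{or}\qquad\|d_k\|\le4M.$$

Since also $0<\alpha_k\le\beta$, a subsequence of $(t_k,d_k,\alpha_k)$ converges to some $(\bar t,\bar d,\bar\alpha)$, with $\bar t\in S$. Along it, $h_k\|F(u_k)\|\to0\cdot\|F(\bar t+\bar\alpha\bar d)\|=0$. Hence (10) and (11) give, in the limit,

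$$F(\bar t)^T\bar d\le-\|F(\bar t)\|^2,\qquad\bar\alpha\,\bar d=0.$$

If $F(\bar t)\ne0$, the first relation would give $\bar d\ne0$ and, by Lemma 2, $\bar\alpha>0$. This is excluded by the second. Thus $\bar t$ solves (2).

Finally, take $t_*=\bar t$ in (12). The sequence $\|t_k-\bar t\|$ is nonincreasing and has a subsequence tending to zero. Therefore $t_k\to\bar t$ and $F(t_k)\to0$. $\square$

It follows that, under Assumption 1, the algorithm stops after finitely many iterations whenever $Tol>0$.

## 5. Comparison with Earlier Proofs

The table compares the proof above with those in [7] and [10]. For [10], we count only the part of the argument that concerns the unaccelerated iteration. The proof in [11] has a similar two-stage form, for a different line search.

| Step | Proof in [7] | Proof in [10] | Section 4 |
|---|---|---|---|
| Distance inequality (12) | used | used | used |
| Upper bound on all $\Vert d_k\Vert$ | derived, assuming (3) fails | from the hypothesis $\Vert d_k\Vert\le C\Vert F_k\Vert$ | replaced by Lemma 1(b) |
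| Lower bound on all $\Vert d_k\Vert$ | derived, assuming (3) fails | derived, assuming (3) fails | not needed |
| Bounds on all $u_k$ and $F(u_k)$ | derived | derived | not needed |
| $\alpha_kd_k\to0$ for the whole sequence | by summation | by summation | not needed |
| Analysis of the rejected step $\alpha_k/\rho$ | Lipschitz estimate | limit argument | replaced by Lemma 2 |

Lemma 2 adds almost nothing to the work, because its continuity argument is needed anyway to show that the line search ends.

To apply the result of [10] to DF-LSTT, one must also verify $\|d_k\|\le C\|F_k\|$. This can be done by combining Lipschitz continuity with an estimate of $\|t_k-t_{k-1}\|$. Lemma 1(b) needs neither, and it holds for an arbitrary mapping $F$.

The stronger conclusion of Theorem 1 is a by-product. Results of that kind are known for related methods [3,9,10]. Like the theorem in [7], ours gives no rate. For rates under Lipschitz continuity and safeguarded directions, see Kimiaei, Shabani and Breuß [15].

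**Remark 2.** The proof uses only two facts about the directions: inequality (10) and the existence of a bounded subsequence. The second cannot be dropped. Take $S=\mathbb R^2$, $F(t)=t$ and $t_0\ne0$. Replace Step 2 by $d_k=-t_k+2^{k+3}Jt_k$, where $J$ is the rotation through a right angle. Then (10) holds, and (8) forces $\alpha_k\|d_k\|^2\le\|t_k\|^2$. Since $\|t_k\|\le\|t_0\|$ by (12),

$$\|t_{k+1}-t_k\|\le2\alpha_k\|d_k\|\le\frac{2\|t_k\|^2}{\|d_k\|}\le2^{-k-2}\|t_0\|.$$

Hence $\|F(t_k)\|=\|t_k\|\ge\|t_0\|/2$ for all $k$, and (3) fails.

## 6. Conclusions

We have proved the convergence theorem for the DF-LSTT method from two elementary lemmas, the hyperplane distance inequality and one passage to the limit. The proof applies to every continuous monotone mapping on $\mathbb R^n$ with a zero in the closed convex set $S$, and it gives convergence of the iterates themselves. Under these assumptions, it also covers any other direction rule that satisfies (10) and whose directions do not tend to infinity in norm.
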